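# Diverse Learning to Rank from Multiple Clicks: Tight Limits and Landau's Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm CascadeLSB of Gupta et al. learns a diverse list of $K$ items from at most one click per list. When clicks are rare, it competes with nearly a $1-1/\mathrm e$ fraction of the optimum. Its authors suggest that it extends to multiple clicks in the way that cascading bandits extend to the dependent click model, where only the order of the termination probabilities is known. We determine how much of the guarantee survives when these probabilities increase down the list.

If all $K\ge4$ positions must be filled, sublinear $\gamma$-scaled regret is attainable on every instance if and only if $\gamma\le 1/(K-1)$. If positions may be left blank, the best ratio that can be guaranteed from the order alone, with known preferences and unlimited computation, is $(\pi+o(1))/\ln K$. For each fixed $K$, as clicks become rare, this ratio tends to exactly $1/\Lambda_K$, where $\Lambda_K=\sum_{k<K}\binom{2k}{k}^2/16^k$ is Landau's constant from complex analysis. Knowing the termination probabilities does not improve on $(\pi+o(1))/\ln K$ within polynomially many steps and coverage evaluations. We give an efficient algorithm that uses blanks and attains a $1-1/\mathrm e$ fraction of this limit with $\tilde O(d\sqrt{Kn})$ scaled regret, for $d$ topics and $n$ steps.

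## 1 Introduction

An item in a ranked list is worth less when the items above it already cover its topics, and it may never be examined at all. The diverse cascade model of Gupta et al. [7] captures both effects. Its user leaves after one click, whereas real users often click several times.

Without diversity, this restriction is harmless. In the dependent click model (DCM), a click at position $k$ ends the session with a *termination probability* $v_k$. Katariya et al. [8] showed that the optimal list can be learned as soon as the order of $v_1,\dots,v_K$ is known, whatever that order is. Citing this result, Gupta et al. describe their single-click assumption as a matter of exposition and conjecture that their algorithm generalizes in the same way.

We show that no constant approximation ratio survives in this generality. Diversity gives the credit for a topic to the first item that covers it, but the valuable clicks may occur further down. An early item can then destroy more reward than it earns. Our contributions are as follows.

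- **Full lists.** For increasing termination probabilities and $K\ge4$, the threshold for sublinear scaled regret is exactly $1/(K-1)$. The impossibility holds even with known preferences and unlimited computation (Theorem 1).
- **Lists with blanks.** With known preferences and unlimited computation, the ratio $1/(\Lambda_K+\min\{1,Kc_{\max}\})$ is attainable for every known order, where $c_{\max}$ is the largest attraction probability. For the increasing order, no rule that ignores the values of the termination probabilities can guarantee more than $1/\Lambda_K$ (Theorem 2).
- **Efficient agents.** Suppose that the termination probabilities are known and the coverage function is given by an oracle. With full lists, a constant ratio can require trying a constant fraction of all sets of $K-1$ items. With blanks, polynomially many steps and evaluations guarantee at most $(\pi+o(1))/\ln K$ (Theorem 3).
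- **An algorithm.** PaddedLSB uses blanks, knows only the order, and learns the preferences. It is efficient and attains the ratio $(1-1/\mathrm e)(\pi-o(1))/\ln K$ with $\tilde O(d\sqrt{Kn})$ scaled regret (Theorem 4).

Section 2 recalls the two click models and Section 3 combines them. Section 4 states the limits. Sections 5 and 6 present and analyze the algorithm. Section 7 discusses earlier work and Section 8 concludes. The appendices contain all proofs.

Throughout, $[n]=\{1,\dots,n\}$, the indicator vector of a set $T$ is $\mathbf 1_T$, and $\psi(x)=1-\mathrm e^{-x}$.

## 2 Background

Both models describe a user who scans a list $A=(a_1,\dots,a_K)$ from the top. The items come from a ground set $E$ of size $L\ge K$.

### 2.1 Diverse Cascade Model

The *topic coverage* of $S\subseteq E$ is a vector $c(S)\in[0,1]^d$. Each entry is monotone and submodular in $S$, and $c(\emptyset)=0$. The *preferences* $\theta^*$ are a probability distribution on the $d$ topics. Write
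$$g(S)=\langle c(S),\theta^*\rangle,\qquad G(m)=\max_{|S|=m}g(S),\qquad c_{\max}=G(1).$$
Position $k$ attracts the user, independently of the other positions, with probability equal to its *gain*
$$b_k(A)=g(\{a_1,\dots,a_k\})-g(\{a_1,\dots,a_{k-1}\}).$$
The user clicks on the first attractive item and leaves. The greedy list, which maximizes each gain in turn, has approximation ratio at least $(1-1/\mathrm e)\max\{1/K,\,1-(K-1)c_{\max}/2\}$ [7].

The experiments in [7] use *probabilistic coverage* [4],
$$c_j(S)=1-\prod_{a\in S}(1-\bar w(a,j)),\qquad \bar w(a,j)\in[0,1].$$
The hard instances in Theorems 1 and 2 have this form.

### 2.2 Dependent Click Model

In the DCM [6], the user clicks on every attractive item that is examined. After a click at position $k$, the user is satisfied and leaves with probability $v_k$, and otherwise continues. The reward is the probability of satisfaction.

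When attraction depends only on the item, the optimal list puts the $m$-th most attractive item at the $m$-th most terminating position. It therefore depends on $v$ only through its order [8].

## 3 Diverse DCM Bandit

### 3.1 Click Model

We take attraction from Section 2.1 and termination from Section 2.2. The reward of a list is
$$f(A,v)=1-\prod_{k=1}^K\bigl(1-v_kb_k(A)\bigr).$$
The choice $v=(1,\dots,1)$ recovers the diverse cascade model.

We consider two classes of lists. A *full list* has $K$ distinct items, as in [7]. A *padded list* may also contain blanks, which have zero gain. Any item that covers no topic can serve as a blank. We write $f^*(v)$ for the largest reward in the class under discussion.

An *order* is a ranking of the positions, and $T_m$ is the set of its $m$ highest-ranked positions. A vector $v\in[0,1]^K$ is *consistent* with the order if higher-ranked positions have termination probabilities at least as large. Equivalently,
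$$v=\sum_{m=1}^K\lambda_m\mathbf 1_{T_m},\qquad \lambda_m\ge0,\qquad \sum_m\lambda_m\le1. \tag{1}$$
In the *increasing order*, $T_m$ consists of the last $m$ positions.

The order no longer determines the optimal list. Take $K=2$ and two identical items, each of which covers one topic of small weight $2s$ with probability $1/2$. Showing both gives gains $(s,s/2)$, and showing a blank followed by one item gives $(0,s)$. The first list is better for $v=(1,1)$ and the second for $v=(0,1)$. As $s\to0$, the best compromise plays them with probabilities $2/5$ and $3/5$, and earns $4/5$ of the optimum in both cases.

### 3.2 Learning Problem

The agent knows $c$, the order, and the horizon $n$. Unless stated otherwise, it knows neither $\theta^*$ nor $v$. At step $t$ it recommends $A_t$ and observes all clicks. As in [8], it does not observe satisfaction.

Following [7], the *$\gamma$-scaled regret* is
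$$R^\gamma(n)=\sum_{t=1}^n\mathbb E\bigl[f^*(v)-f(A_t,v)/\gamma\bigr].$$
We call it *sublinear* if $\limsup_n R^\gamma(n)/n\le0$. When $f^*(v)>0$, we also use the *share* of the optimal reward that the agent collects,
$$\rho(n)=\frac{\mathbb E\sum_{t=1}^n f(A_t,v)}{nf^*(v)},\qquad\text{so that}\qquad R^\gamma(n)=nf^*(v)\bigl(1-\rho(n)/\gamma\bigr).$$

## 4 Optimal Ratios

The decreasing order is benign. Each greedy prefix of length $m$ has coverage at least $(1-1/\mathrm e)G(m)$ [13]. Lemma 1 in Appendix A then gives the greedy list a ratio of at least $\psi(1-1/\mathrm e)>0.46$. Other orders behave very differently.

### 4.1 Full Lists

Call a position $k\ge2$ a *record* if the order ranks it above all earlier positions. The increasing order has $K-1$ records.

**Theorem 1.** *Consider full lists.*

*(a) Fix an order with $r\ge1$ records and $\varepsilon\in(0,1/2]$. There are a probabilistic coverage function on $r+1$ topics, preferences with $c_{\max}\le\varepsilon$, and $r$ consistent vectors $v$ with $f^*(v)\ge\varepsilon^K$, such that the following holds. For every $n$ and every agent, even one that knows $\theta^*$, one of these vectors gives*
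$$\rho(n)\le\frac1{(1-\varepsilon)\,r}.$$

*(b) For the increasing order and $K\ge4$, some agent has sublinear $\gamma$-scaled regret on every instance if and only if $\gamma\le1/(K-1)$.*

*Proof.* See Appendix B.

In these instances, every list produces the same distribution of clicks under all $r$ vectors, so no amount of data separates them. Since $c_{\max}$ is arbitrarily small, this is the regime where the single-click guarantee approaches $1-1/\mathrm e$. Note that the optimal reward, and hence the slope of the linear regret, can be exponentially small in $K$.

### 4.2 Padded Lists

Blanks let the agent protect the valuable positions. Define
$$h_k=\binom{2k}{k}4^{-k},\qquad \Lambda_K=\sum_{k=0}^{K-1}h_k^2 .$$
The values of $1/\Lambda_K$ for $K=2,3,4$ are $4/5$, $64/89$ and $256/381$. Stirling's formula gives $\Lambda_K=\pi^{-1}\ln K+O(1)$.

Our strategy fills a random number $\ell$ of positions. Let $0=H(0)\le H(1)\le\dots\le H(K)$, and set $H(m)=0$ for $m<0$. Let $q\ge0$ solve the linear program
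$$\text{minimize}\ \sum_{\ell=1}^K q_\ell\quad\text{subject to}\quad\sum_{\ell=1}^K q_\ell\,[H(\ell)-H(\ell-m)]\ge H(m)\quad(m\in[K]). \tag{2}$$
Let $p^H$ be the distribution on $[K]$ proportional to $q_\ell+H(\ell)-H(\ell-1)$. If $H\equiv0$, let $p^H$ be uniform.

**Theorem 2.** *Consider padded lists.*

*(a) Fix any order, $c$ and $\theta^*$. Draw $\ell\sim p^G$, put a set of $\ell$ items that attains $G(\ell)$ in the positions $T_\ell$, and leave the rest blank. The resulting list $A$ satisfies, for every consistent $v$,*
$$\mathbb E f(A,v)\ge\frac{f^*(v)}{\Lambda_K+\min\{1,Kc_{\max}\}}.$$

*(b) Fix the increasing order and $0<s\le1/(5K)$. There are a probabilistic coverage function on $\lceil K/2\rceil+1$ topics and preferences with $c_{\max}=s$, such that the following holds. For every $n$ and every agent, even one that knows $\theta^*$, some consistent $v$ with $f^*(v)\ge s$ gives*
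$$\rho(n)\le\frac{1+Ks}{\Lambda_K}+\frac{nK^2s^2}{2}.$$
*The last term can be dropped for agents that use only the first click of each step.*

*Proof.* See Appendix C.

Thus the best ratio available from the order alone, for the worst order, lies between $1/(\Lambda_K+1)$ and $1/\Lambda_K$. It tends to $1/\Lambda_K$ as $c_{\max}\to0$. Taking $s$ to be a small multiple of $1/(K\sqrt n)$ also shows that, for fixed $K$ and $\gamma>1/\Lambda_K$, every agent has worst-case scaled regret $\Omega(\sqrt n)$.

Landau [9] proved that $\Lambda_K$ is the largest possible modulus of the sum of the first $K$ Taylor coefficients of an analytic function bounded by one in the unit disc. It appears here because every feasible solution of the dual of (2) defines such a function.

### 4.3 Efficient Agents

Over a long horizon, an agent may estimate termination probabilities from steps with several clicks, and Theorem 2(b) does not rule this out. We now give the agent $v$ and $\theta^*$ for free, but limit its access to $c$.

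**Theorem 3.** *Let the agent know $\theta^*$ and $v$, and let it learn about $c$ only from clicks and from at most $Q$ evaluations $S\mapsto c(S)$ in $n$ steps. Let $L\ge K\ge2$.*

*(a) For full lists, some instance with one topic and the increasing order has*
$$\rho(n)\le (Q+n)\Big/\binom L{K-1}.$$

*(b) For padded lists and any integer $1\le\tau<K$, some instance with $K$ topics and $v_k=h_{K-k}$ has*
$$\rho(n)\le\frac1{\Lambda_K-\Lambda_\tau}+\frac1{\sqrt K}+(Q+nK)\left(\frac{2K^2}{L}\right)^{\tau+1}.$$

*Proof.* See Appendix D.

In part (b), take $L=4K^2$ and $\tau=\lceil\ln^2K\rceil$. Then $\Lambda_\tau=O(\ln\ln K)$, so $\rho(n)\le(\pi+o(1))/\ln K$ whenever $Q$ and $n$ are polynomial in $K$. The termination probabilities in this instance are strictly increasing and differ by a factor of only $O(\sqrt K)$.

## 5 Algorithm PaddedLSB

PaddedLSB selects items as CascadeLSB does, but displays only a random prefix of the selection. Let $\eta=1-1/\mathrm e$ and $\|x\|_{M^{-1}}=\sqrt{x^{\mathsf T}M^{-1}x}$.

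> **Algorithm 1: PaddedLSB.** The input is $\alpha>0$. Start with $M=I_d$ and $B=0$. At each step:
>
> 1. Set $\bar\theta=M^{-1}B$.
> 2. For $k=1,\dots,K$, let $S=\{e_1,\dots,e_{k-1}\}$. Choose $e_k\in E\setminus S$ to maximize $U_k=x_k^{\mathsf T}\bar\theta+\alpha\|x_k\|_{M^{-1}}$, where $x_k=c(S\cup\{e_k\})-c(S)$.
> 3. Set $\bar U_k=\max\{0,\min_{i\le k}U_i\}$ and $H(m)=\min\{\eta,\bar U_1+\dots+\bar U_m\}$.
> 4. Draw $\ell\sim p^H$. Show $e_1,\dots,e_\ell$ from top to bottom in the positions $T_\ell$, with blanks elsewhere.
> 5. For each displayed $e_k$ up to and including the first click, or for all displayed $e_k$ if there is no click, add $x_kx_k^{\mathsf T}$ to $M$. If $e_k$ receives the first click, add $x_k$ to $B$.

The cap $\eta$ in line 3 costs nothing, because greedy selection only promises $\eta G(m)\le\eta$. It ensures that the items which contribute to $H$ are observed with constant probability when displayed.

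Each step uses $O(KL)$ evaluations of $c$, $O(d^3+KLd^2)$ arithmetic operations, and one linear program with $K$ variables.

## 6 Analysis

**Theorem 4.** *Consider padded lists, any known order, and any consistent $v$. Let*
$$\gamma=\frac{\eta}{\Lambda_K+\eta},\qquad \alpha=1+\tfrac12\sqrt{d\ln(1+n)+2\ln n}.$$
*Then PaddedLSB satisfies*
$$R^\gamma(n)\le\frac{5\alpha}{\gamma}\sqrt{Kdn\ln(1+n)}+1 .$$

*Proof.* See Appendix E.

The regret is $\tilde O(d\sqrt{Kn})$ and does not depend on $L$. The ratio is $(1-1/\mathrm e)(\pi-o(1))/\ln K$. By Theorem 3(b), no agent with polynomially many steps and evaluations can improve it by more than a factor of $\mathrm e/(\mathrm e-1)+o(1)$, even if it is told $\theta^*$ and $v$.

## 7 Related Work

The closest papers are those of Gupta et al. [7] and Katariya et al. [8], whose models we combine. The decomposition (1) into level sets is used in [8]. That paper may assume a decreasing order without loss of generality. Our results show that this assumption becomes a real restriction once attraction depends on coverage.

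Liu et al. [11] analyze diversified re-ranking under a DCM. To our knowledge, their analysis covers only non-increasing termination probabilities. Li et al. [10] add relevance features to the diverse cascade model, and Vial et al. [15] sharpen the regret of cascading bandits without diversity. Both consider one click per list.

Sequential submodular maximization [2] and max-submodular ranking [17] maximize nonnegative combinations of submodular functions of prefixes, and admit constant ratios. Incremental maximization [3] seeks one ranking that is good for all prefix lengths, which corresponds to our decreasing order. The linearization of our reward is $\sum_k(v_k-v_{k+1})\,g(\{a_1,\dots,a_k\})$ with $v_{K+1}=0$. It has negative coefficients wherever $v$ increases, so those results do not apply.

We borrow several tools. The last step of Lemma 2 is Landau's own argument [9]. The sequence $h_k$ also appears in private continual counting [5], through the factorization of the prefix-sum matrix. Theorem 3 uses the hidden-set method of Nemhauser and Wolsey [12], with truncated rank functions of the kind used by Svitkina and Fleischer [14]. Theorem 4 builds on the optimistic greedy analysis of Yue and Guestrin [16] and the confidence sets of Abbasi-Yadkori et al. [1].

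## 8 Conclusions and Future Work

With multiple clicks, the guarantee available for diverse ranking depends on the order of the termination probabilities. For the increasing order, the threshold for full lists is $1/(K-1)$ when $K\ge4$. With blanks, the best ratio from the order alone is $1/\Lambda_K$ in the limit of rare clicks, and the best ratio for efficient agents with a coverage oracle is $\Theta(1/\log K)$.

Three questions remain. The leading constant for efficient agents lies between $(1-1/\mathrm e)\pi$ and $\pi$, and we have not determined it. Theorem 3 uses general submodular coverage, so explicit probabilistic coverage with known $v$ may be easier. Finally, we do not know the exact ratio for each individual order.

## A Technical Lemmas

Write $b_T(A)=\sum_{k\in T}b_k(A)$. On $[0,\infty)$, the function $\psi$ is increasing, concave and 1-Lipschitz, and $\psi(x)\ge x/(1+x)$. The sequence $h_k$ is decreasing, and $\sum_kh_kz^k=(1-z)^{-1/2}$ gives
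$$\sum_{i=0}^kh_ih_{k-i}=1\qquad(k\ge0). \tag{3}$$

**Lemma 1.** *For every full or padded list $A$, every $T\subseteq[K]$, and every $v$ of the form (1),*
$$b_T(A)\le G(|T|),\qquad f(A,v)\ge\psi\Bigl(\sum_kv_kb_k(A)\Bigr),$$
$$\sum_m\lambda_mf(A,\mathbf 1_{T_m})\le f(A,v)\le\sum_kv_kb_k(A)=\sum_m\lambda_mb_{T_m}(A).$$

*Proof.* Delete the items outside the positions $T$. By submodularity the remaining gains do not decrease, and they now sum to at most $G(|T|)$. The second inequality follows from $1-x\le\mathrm e^{-x}$, and the upper bound on $f$ is the union bound.

For the remaining inequality, condition on the set $N$ of attractive positions. The user is satisfied with probability
$$1-\prod_{k\in N}(1-v_k)\ge\max_{k\in N}v_k=\sum_m\lambda_m\mathbb 1\{N\cap T_m\ne\emptyset\},$$
where the maximum of the empty set is zero. Take expectations over $N$. ∎

**Lemma 2.** *The value of (2) is at most $\Lambda_K$.*

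*Proof.* The point $q=(1,\dots,1)$ is feasible, since the term $\ell=m$ equals $H(m)$ and the others are nonnegative. By duality, it suffices to prove $\sum_my_mH(m)\le\Lambda_K$ for every nonzero $y\ge0$ with
$$\sum_{m=1}^Ky_m[H(\ell)-H(\ell-m)]\le1\qquad(\ell\in[K]). \tag{4}$$
Write $[z^k]$ for the coefficient of $z^k$. Put $u_k=\sum_{m>k}y_m$ and
$$P(z)=\sum_{k=0}^{K-1}u_kz^k,\qquad Y(z)=(1-z)P(z)=\sum_{m=1}^Ky_m(1-z^m).$$

*Step 1: eliminating $H$.* The real part of $Y$ is positive for $|z|<1$, so neither $Y$ nor $P$ vanishes there. The expansion
$$\frac1{Y(z)}=\frac1{u_0}\sum_{j\ge0}\Bigl(\sum_m\frac{y_m}{u_0}z^m\Bigr)^j=\sum_{k\ge0}\nu_kz^k$$
has nonnegative coefficients $\nu_k$.

Let $\mathcal H(z)=\sum_{m=1}^KH(m)z^{m-1}$. Condition (4) says that the first $K$ coefficients of $Y\mathcal H$ are at most one. Multiplying by $1/Y$ gives $H(m)\le\nu_0+\dots+\nu_{m-1}$ for $m\in[K]$. Therefore
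$$\sum_my_mH(m)\le\sum_{k=0}^{K-1}u_k\nu_k=[z^{K-1}]\frac{F(z)}{1-z},\qquad\text{where}\quad F(z)=\frac{z^{K-1}P(1/z)}{P(z)}.$$

*Step 2: $F$ is bounded by one.* The numerator of $F$ is a polynomial, so $F$ is rational with no pole in the open unit disc. Since $P$ has real coefficients, $|F|=1$ at all points of the unit circle where $P\ne0$. Any singularity on the circle is therefore removable. By the maximum principle, $|F|\le1$ on the closed disc.

*Step 3: Landau's argument.* Let $\Phi(z)=\sum_{k<K}h_kz^k$. By (3), $\Phi^2$ and $1/(1-z)$ have the same first $K$ coefficients. Cauchy's formula and Parseval's identity give
$$[z^{K-1}]\frac{F(z)}{1-z}=[z^{K-1}]\,F(z)\Phi(z)^2\le\frac1{2\pi}\int_0^{2\pi}|\Phi(\mathrm e^{\mathrm i\omega})|^2\,d\omega=\Lambda_K.\qquad∎$$

The next lemma accounts for the nonlinearity of the reward.

**Lemma 3.** *Suppose in addition that $H(\ell)-H(\ell-m)\le H(m)$ for all $\ell,m\in[K]$. Then for every $m\in[K]$,*
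$$\sum_\ell p^H_\ell\,\psi\bigl(H(\ell)-H(\ell-m)\bigr)\ge\frac{H(m)}{\Lambda_K+H(K)}.$$

*Proof.* We may assume that $H(m)>0$. Concavity gives $\psi(x)\ge x\,\psi(H(m))/H(m)$ on $[0,H(m)]$. The constraint in (2) then implies
$$\sum_\ell q_\ell\,\psi\bigl(H(\ell)-H(\ell-m)\bigr)\ge\psi(H(m)).$$
For the weights $H(\ell)-H(\ell-1)$, keep only the terms $\ell\le m$:
$$\sum_{\ell\le m}[H(\ell)-H(\ell-1)]\,\psi(H(\ell))\ge\int_0^{H(m)}\psi(x)\,dx=H(m)-\psi(H(m)).$$
The two bounds add up to $H(m)$. The total weight is at most $\Lambda_K+H(K)$ by Lemma 2. ∎

**Lemma 4.** *If the $i$-th non-blank item of a padded list $A$ has gain $sh_{i-1}$ for every $i$, then $\sum_kh_{K-k}\,b_k(A)\le s$.*

*Proof.* The claim is trivial for an empty list. Suppose that there are $\ell\ge1$ items. The position $k$ of the $i$-th one satisfies $K-k\ge\ell-i$, so $h_{K-k}\le h_{\ell-i}$. The sum is at most $s\sum_{i=1}^\ell h_{\ell-i}h_{i-1}$, which equals $s$ by (3). ∎

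In Appendices C and D we use the positive weights
$$\mu_m=h_{m-1}-h_m\quad(m<K),\qquad\mu_K=h_{K-1},\qquad\text{so that}\quad\sum_{m\ge i}\mu_m=h_{i-1}. \tag{5}$$

## B Proof for Full Lists

**Theorem 1(a).** Let $I$ be the set of records. For each $j\in I$, create a topic $j$ with $\theta^*_j=\varepsilon^j$. These weights sum to at most $\varepsilon^2/(1-\varepsilon)\le\varepsilon$. Put the remaining weight on a topic that no item covers.

For each $j\in I$, create $j-1$ items of *type $j$*. They cover the topics in $I\setminus\{j\}$ completely and do not cover topic $j$. Add $K$ *universal* items that cover all of $I$ completely.

For $i\in I$, let $v^i$ be the indicator of the positions ranked at least as high as $i$. Since $i$ is a record, $v^i_k=0$ for all $k<i$, and in particular $v^i_1=0$. The $i-1$ items of type $i$, followed by universal items, give gain $\varepsilon^i$ at position $i$. Hence $f^*(v^i)\ge\varepsilon^i$.

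Now consider any full list $A$. If it starts with a universal item, only position 1 has positive gain, and the reward is zero under every $v^i$.

Otherwise $A$ starts with some type $j$. Let $k$ be the first position whose item is not of type $j$. Then $k\le j$, position $k$ has gain $\varepsilon^j$, and all positions other than $1$ and $k$ have zero gain. So $f(A,v^i)=v^i_k\varepsilon^j$, which vanishes unless $i\le k\le j$. In both cases,
$$\sum_{i\in I}\frac{f(A,v^i)}{f^*(v^i)}\le1+\varepsilon+\varepsilon^2+\dots=\frac1{1-\varepsilon}. \tag{6}$$

The user never terminates at position 1, and no click can follow the one at position $k$. The distribution of clicks on $A$ is therefore the same for all $v^i$. By induction on $t$, so is the distribution of $(A_1,\dots,A_n)$. Taking expectations in (6) and averaging over $t$ shows that the $r$ shares sum to at most $1/(1-\varepsilon)$. ∎

**Theorem 1(b).** Suppose that $\gamma>1/(K-1)$. Apply part (a) with $\varepsilon$ so small that $1/((1-\varepsilon)(K-1))<\gamma$. The $K-1$ instances do not depend on $n$. On one of them, $R^\gamma(n)/n$ exceeds a positive constant for infinitely many $n$.

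For the converse, it suffices to treat $\gamma=1/(K-1)$. Let $W_m=\max_Ab_{T_m}(A)$ and $W_0=0$, and let $A^m$ be any maximizer. We claim that
$$\sum_{\ell=1}^{K-1}f(A^\ell,\mathbf 1_{T_m})\ge W_m\qquad(m\in[K]). \tag{7}$$

*Case $m<K$.* The gain of $A^\ell$ at the single position in $T_\ell\setminus T_{\ell-1}$ is at least $W_\ell-W_{\ell-1}$. Thus $f(A^\ell,\mathbf 1_{T_m})\ge W_\ell-W_{\ell-1}$ for $\ell\le m$, and these terms sum to $W_m$.

*Case $m=K$.* The last $\ell$ items of $A^\ell$ maximize the total coverage given its first $K-\ell$ items. One possible completion contains all missing items of a best $\ell$-set. Hence $b_{[K]}(A^\ell)\ge G(\ell)$.

Also $G(\ell)\ge\ell G(K)/K$, by Lemma 1 applied to the $\ell$ largest gains of a list that attains $G(K)$. Using Lemma 1, concavity, $G(K)\le1$ and $K\ge4$, the left side of (7) is at least
$$G(K)\sum_{\ell=1}^{K-1}\psi(\ell/K)\ge G(K)\bigl[\psi(\tfrac14)+\psi(\tfrac12)+\psi(\tfrac34)\bigr]\ge1.14\,G(K)\ge W_K .$$

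By (7) and Lemma 1, for every consistent $v$,
$$\sum_{\ell=1}^{K-1}f(A^\ell,v)\ge\sum_m\lambda_mW_m\ge f^*(v).$$
So a uniform choice among $A^1,\dots,A^{K-1}$ has ratio at least $1/(K-1)$.

It remains to learn such lists. Play each of the finitely many lists $\lceil\sqrt n\rceil$ times. Estimate $b_k(A)$ by the frequency of a click at $k$ among the plays of $A$ with no earlier click, or by zero if there are no such plays.

The probability of no earlier click is at least $1-\sum_{i<k}b_i(A)\ge b_k(A)$. If this probability is positive, the estimate is consistent. If it is zero, both the estimate and $b_k(A)$ are zero.

With probability tending to one, the empirical maximizers are therefore true maximizers. Choosing uniformly among these $K-1$ lists in the remaining steps gives sublinear scaled regret. ∎

## C Proof for Padded Lists

**Theorem 2(a).** Let $A^\ell$ be the list used when $\ell$ is drawn, and set $G(m)=0$ for $m\le0$. If $m\ge\ell$, then $b_{T_m}(A^\ell)=G(\ell)$. If $m<\ell$, Lemma 1 gives
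$$b_{T_m}(A^\ell)=G(\ell)-b_{T_\ell\setminus T_m}(A^\ell)\ge G(\ell)-G(\ell-m).$$
The function $g$ is subadditive, so $G$ satisfies the assumption of Lemma 3. Lemmas 1 and 3 yield
$$\mathbb Ef(A,v)\ge\sum_m\lambda_m\sum_\ell p^G_\ell\,\psi\bigl(G(\ell)-G(\ell-m)\bigr)\ge\frac{\sum_m\lambda_mG(m)}{\Lambda_K+G(K)}\ge\frac{f^*(v)}{\Lambda_K+G(K)}.$$
Finally, $G(K)\le\min\{1,Kc_{\max}\}$. ∎

**Theorem 2(b).** *The instance.* Let $J=\lceil K/2\rceil$ and $\varphi_j=(2j-1)\pi/(4J)$ for $j\in[J]$. Take $K$ identical items, with
$$\bar w(a,j)=\sin^2\varphi_j,\qquad\theta^*_j=\frac{s}{J\sin^2\varphi_j}.$$
Since $\sin\varphi_j\ge(2j-1)/(2J)$, the weights sum to at most $4Js\cdot\pi^2/8\le1$. Put the remaining weight on a topic that no item covers.

The $i$-th non-blank item of any list has gain
$$\frac sJ\sum_{j=1}^J\cos^{2(i-1)}\varphi_j=s\,h_{i-1}.$$
This identity is Gauss–Chebyshev quadrature. To check it, note that $\cos^{2k}\varphi$ equals $h_k$ plus a linear combination of $\cos2l\varphi$ for $1\le l\le k$, and that $\sum_j\cos2l\varphi_j=0$ for $0<l<2J$. In particular, $c_{\max}=s$ and $G(m)=s\sum_{i<m}h_i\le Ks$.

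*One step.* Let $v^m=\mathbf 1_{T_m}$, for which $f^*(v^m)\ge s$. By (5), $\sum_m\mu_mv^m_k=h_{K-k}$. Lemmas 1 and 4 give, for every padded list $A$,
$$\sum_m\mu_mf(A,v^m)\le s. \tag{8}$$
Filling exactly the last $m$ positions shows that $f^*(v^m)\ge\psi(G(m))\ge G(m)/(1+Ks)$. By (5) again,
$$\sum_m\mu_mf^*(v^m)\ge\frac{s}{1+Ks}\sum_{i=0}^{K-1}h_i\sum_{m>i}\mu_m=\frac{s\Lambda_K}{1+Ks}. \tag{9}$$

*All steps.* Let $\mathbb E_m$ denote expectation under $v^m$, and $\mathbb E_0$ expectation under $v=0$. Couple the two runs through the randomness of the agent and of the attractions. They coincide until a step has two attractive positions, which happens with probability at most $(Ks)^2/2$ per step. Hence
$$\mathbb E_m\sum_tf(A_t,v^m)\le\mathbb E_0\sum_tf(A_t,v^m)+\frac{nK^2s^2}{2}\,nf^*(v^m).$$
Multiply by $\mu_m$, sum over $m$, and divide by $n\sum_m\mu_mf^*(v^m)$. The left side becomes a weighted average of the $K$ shares. By (8) and (9), the right side is at most $(1+Ks)/\Lambda_K+nK^2s^2/2$.

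The first click does not depend on $v$. For an agent that uses no other click, the coupled runs recommend the same lists throughout, and the last term disappears. ∎

## D Proof for Efficient Agents

In both parts, we compare a reference function $c^0$ with a function $c^O$ indexed by a uniformly random hidden object $O$. The vectors $\theta^*$ and $v$ do not depend on $O$.

Fix the randomness of the agent and the user, and run the agent on $c^0$. Call a set *touched* if the agent evaluates it or if it is the item set of a prefix of a recommended list. The touched sets are independent of $O$. If $c^O$ agrees with $c^0$ on all of them, then the run on $c^O$ has the same lists and gains. Therefore some $O$ has
$$\rho(n)\le\frac{\text{largest reward under }c^0}{\min_O(\text{largest reward under }c^O)}+\Pr[c^O\ne c^0\text{ on a touched set}]. \tag{10}$$

All functions below are multiples of $\min\{m,|S\setminus X|+\min\{|S\cap X|,\tau\}\}$. Sums and truncations preserve monotone submodularity, so they are valid coverage functions.

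**Theorem 3(a).** Let $v=(0,\dots,0,1)$, and let $O$ be a random set of $K-1$ items. Define
$$c^0(S)=\frac{\min\{K-1,|S|\}}{K-1},\qquad c^O(S)=\frac{\min\bigl\{K-1,\ |S\setminus O|+\min\{|S\cap O|,K-2\}\bigr\}}{K-1}.$$
These functions differ only at $S=O$. Every full list has reward zero under $c^0$. Under $c^O$, a list that starts with the items of $O$ has reward $1/(K-1)$. At most $Q+n$ sets of size $K-1$ are touched, so (10) gives the claim. ∎

**Theorem 3(b).** Let $O=(o_1,\dots,o_K)$ be a random sequence of distinct items, and let $O_{>m}=\{o_{m+1},\dots,o_K\}$. For each topic $m\in[K]$, define
$$c^0_m(S)=\frac{\min\{m,|S|\}}m,\qquad c^O_m(S)=\frac{\min\bigl\{m,\ |S\setminus O_{>m}|+\min\{|S\cap O_{>m}|,\tau\}\bigr\}}m.$$
Let $\theta^*_m=s\,m\mu_m$, where $1/s=\sum_mm\mu_m=\sum_{i<K}h_i$. By (3), $(\sum_{i<K}h_i)^2\ge K$, so $s\le1/\sqrt K$.

Under $c^0$, the $i$-th non-blank item has gain $s\sum_{m\ge i}\mu_m=sh_{i-1}$. By Lemmas 1 and 4, every padded list has reward at most $s$.

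Under $c^O$, consider the list $(o_K,\dots,o_1)$. The termination probability at the position of $o_i$ is $h_{i-1}$. Let $i>\tau$ and $m\ge i$. Just before $o_i$ is added, the second argument of the outer minimum in $c^O_m$ is at most $m-i+\tau\le m-1$. Since $o_i\notin O_{>m}$, adding $o_i$ raises $c^O_m$ by $1/m$.

The gain of $o_i$ is therefore at least $sh_{i-1}$ for every $i>\tau$. By Lemma 1, the list has reward at least $\psi(s(\Lambda_K-\Lambda_\tau))$. The first term in (10) is at most
$$\frac{s}{\psi(s(\Lambda_K-\Lambda_\tau))}\le\frac1{\Lambda_K-\Lambda_\tau}+s\le\frac1{\Lambda_K-\Lambda_\tau}+\frac1{\sqrt K}.$$

If $|S|\ge2K$, both functions equal one in every topic. If $S$ contains at most $\tau$ hidden items, they also agree. So for a fixed $S$, they differ with probability at most
$$\binom{2K}{\tau+1}\Bigl(\frac KL\Bigr)^{\tau+1}\le\Bigl(\frac{2K^2}L\Bigr)^{\tau+1}.$$
At most $Q+nK$ nonempty sets are touched. A union bound and (10) finish the proof. ∎

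## E Proof for the Regret of PaddedLSB

Let $M_t$ be the matrix $M$ after step $t$.

**Confidence sets.** We use Theorem 2 of [1] in the following form. Consider ridge regression with regularizer $I_d$, predictable features, conditionally $\frac12$-sub-Gaussian noise, and $\|\theta^*\|_2\le1$. With probability at least $1-\delta$, at all times and for all $x$,
$$|x^{\mathsf T}(\bar\theta-\theta^*)|\le\Bigl(1+\tfrac12\sqrt{\ln\det M+2\ln(1/\delta)}\Bigr)\|x\|_{M^{-1}}.$$

Order our observations by step and then by position. Whether an item is used in line 5 is determined before its own click is revealed. If it is used, its click is Bernoulli with mean $x_k^{\mathsf T}\theta^*$. The theorem therefore applies.

In each step, the vectors $x_k$ lie in $[0,1]^d$ and so does their sum. Thus $\sum_k\|x_k\|_2^2\le d$. It follows that $\operatorname{tr}M_n\le d(1+n)$ and
$$\ln\det M_n\le d\ln(1+n). \tag{11}$$

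Let $\mathcal E_t$ be the event that $|x^{\mathsf T}(\bar\theta-\theta^*)|\le\alpha\|x\|_{M_{t-1}^{-1}}$ for all $x$ at the start of step $t$. It is determined by the past, and it fails with probability at most $1/n$. The scaled regret of one step is at most one, so failures contribute at most one in total. In the next three parts, we condition on a past in which $\mathcal E_t$ holds.

**Optimism.** Let $\beta_k=x_k^{\mathsf T}\theta^*$. By submodularity, each of $U_1,\dots,U_k$ bounds the gain of every item over $\{e_1,\dots,e_{k-1}\}$. So does $\bar U_k$. Hence
$$\beta_k\le\bar U_k\le\beta_k+2\alpha\|x_k\|_{M_{t-1}^{-1}},\qquad G(m)\le\sum_{i<k}\beta_i+m\bar U_k\le\sum_{i<k}\bar U_i+m\bar U_k .$$
The last inequality implies
$$G(m)-\sum_{i\le k}\bar U_i\le\Bigl(1-\frac1m\Bigr)\Bigl(G(m)-\sum_{i<k}\bar U_i\Bigr).$$
Iterating over $k\le m$ gives $\sum_{i\le m}\bar U_i\ge\eta G(m)$. Since $G(m)\le1$, we obtain $H(m)\ge\eta G(m)$.

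**Regret of one step.** The increments $\hat\beta_k=H(k)-H(k-1)$ are nonnegative, non-increasing, and at most $\bar U_k$. In particular, $H$ satisfies the assumption of Lemma 3. For the drawn $\ell$, let
$$D_t=\sum_{k\le\ell}\max\{0,\hat\beta_k-\beta_k\}\le1 .$$
The positions $T_m$ hold $\min\{m,\ell\}$ of the items $e_1,\dots,e_\ell$. Because $\hat\beta_k$ is non-increasing,
$$b_{T_m}(A_t)\ge H(\ell)-H(\ell-m)-D_t.$$
Now use Lemma 1, the Lipschitz property of $\psi$, Lemma 3, and $H(K)\le\eta$. Taking expectations over $\ell$ gives
$$\mathbb Ef(A_t,v)\ge\frac{\sum_m\lambda_mH(m)}{\Lambda_K+\eta}-\mathbb ED_t\ge\gamma f^*(v)-\mathbb ED_t. \tag{12}$$

**Information from one step.** Let $\ell'$ be the number of indices $k\le\ell$ with $\hat\beta_k>0$. These indices are $1,\dots,\ell'$. Put $Z_t=\sum_{k\le\ell'}\|x_k\|^2_{M_{t-1}^{-1}}$. By Cauchy–Schwarz and $\alpha\ge1$,
$$D_t\le\min\{1,2\alpha\sqrt{KZ_t}\}\le2\alpha\sqrt{K\min\{1,Z_t\}}. \tag{13}$$

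If $\ell'=0$, then $Z_t=0$. Otherwise $\hat\beta_{\ell'}>0$ implies $\sum_{k<\ell'}\beta_k\le\sum_{k<\ell'}\bar U_k<\eta$. Given $\ell$, with probability at least $1-\eta=1/\mathrm e$, none of $e_1,\dots,e_{\ell'-1}$ is attractive. In that case line 5 uses all of $x_1,\dots,x_{\ell'}$.

Since $\det(I+X)\ge1+\operatorname{tr}X$ for positive semidefinite $X$, the value $\ln\det M$ then grows by at least $\ln(1+Z_t)\ge\frac12\min\{1,Z_t\}$.

**Summation.** The determinant never decreases, so (11) implies
$$\sum_{t=1}^n\mathbb E\bigl[\mathbb 1\{\mathcal E_t\}\min\{1,Z_t\}\bigr]\le2\mathrm e\,d\ln(1+n).$$
Combining this with (12), (13) and Cauchy–Schwarz,
$$R^\gamma(n)\le1+\frac1\gamma\sum_{t=1}^n\mathbb E\bigl[\mathbb 1\{\mathcal E_t\}D_t\bigr]\le1+\frac{2\sqrt{2\mathrm e}\,\alpha}{\gamma}\sqrt{Kdn\ln(1+n)} .$$
Theorem 4 follows because $2\sqrt{2\mathrm e}<5$. ∎
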